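\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mZ}{\mathcal{Z}}

\title{\bf Episodic Latent MABs via Core Tests:\\ A Short Proof and a Polynomial Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bandits with $A$ actions and $Z$ reward values, in which one of $M$ hidden contexts is drawn anew for each episode of length $H$. Kwon, Efroni, Caramanis and Mannor (2022) proved that a near-optimal policy can be learned from a number of episodes that is polynomial in $A$ and exponential in $\min(M,H)$. Their proof combines subspace estimation, optimal design and moment comparison, and it treats long and short horizons separately. Using a different learner, we give a short elementary proof that covers all horizons at once. It also removes the exponential term: $\tilde O(M^{13}H^8A^4Z^3/\epsilon^4)$ episodes suffice for an $\epsilon$-optimal policy. The idea is to select $M+2$ tests, each slightly shorter than half an episode, and to run them in pairs.
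\end{abstract}

\section{Introduction}

A recommender system may serve a great many visitors and yet show each of them only a few items. No single visit reveals much about the visitor. The system must therefore learn the population from many visits, and use that knowledge to react to the first few responses of the next visitor.

The Latent Multi-Armed Bandit (LMAB) models this situation. Each episode takes place in one of $M$ unknown bandits, drawn at random and never disclosed, and the agent competes with the best history-dependent policy for $H$ steps. Treating histories as states costs on the order of $(AZ)^H$ episodes. The main theorem of Kwon, Efroni, Caramanis and Mannor \cite[Theorem~3.8]{lmab} says that an $\epsilon$-optimal policy can be learned, with probability at least $1-\eta$, from a number of episodes at most
\begin{equation}\label{eq:source}
\begin{aligned}
&\poly(H,M,Z,A,\tfrac1\epsilon)\log\tfrac{AZ}{\eta}
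 +\poly(H,Z,M)^{2M-1}\,\epsilon^{-(4M-2)}\log\tfrac M\eta
 &&\text{if } H\ge 2M-1,\\
&\poly(H,w_{\min}^{-1},Z,A,\tfrac1\epsilon)\log\tfrac{AZ}{\eta}
 +H^2(2MZ^2)^H\,\epsilon^{-2}\log\tfrac M\eta
 &&\text{otherwise},
\end{aligned}
\end{equation}
where $w_{\min}$ is the smallest probability of a context.

\subsection{Our Results and Contributions}

The proof in \cite{lmab} estimates the span of the reward vectors, selects core action--reward pairs by an optimal design theorem \cite{design}, and matches high-order moments on those pairs. For long horizons it then invokes a theorem that converts moment error into Wasserstein error \cite{wuyang}. For short horizons it compares four models, two of them signed, and tracks the effects of clipping, normalization and rare contexts. We ask: \emph{is there one elementary argument for all horizons?}

We give such an argument. A \emph{test} is a short policy together with a bounded score, and its expected score is a function of the context. With $M$ contexts, these functions span at most $M$ dimensions. The proof has three parts.
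\begin{enumerate}
\item For the current estimate of the environment, choose \emph{core tests} of maximum volume among the tests of length just under $H/2$.
\item Two core tests fit in one episode, so the squared error of a linear relation among core tests and their one-step extensions can be measured. If these measurements agree with the estimate, the core tests approximately span all tests of their length in the true environment too. The errors add over time steps and do not multiply.
\item Applying this to both halves of an episode expresses the value of every policy through the same measurements.
\end{enumerate}
A standard Bayesian update makes the estimate agree with the measurements. The tools used are Pythagoras' theorem and the inequalities of Jensen, Cauchy--Schwarz and Markov. No result from the literature is assumed.

The resulting bound (Theorem~\ref{thm:main}) is polynomial in all parameters and does not involve $w_{\min}$. It is at most the first summand in either line of \eqref{eq:source}. In particular, it disproves the conjecture in \cite[Section~5]{lmab} that some exponential dependence on $M$ is necessary. We reach \eqref{eq:source} with a different learner from that of \cite{lmab}; Remark~\ref{rem:compare} compares the two.

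\subsection{Related Work}

\paragraph{Latent bandits and latent MDPs}
The closest work is \cite{lmab}, from which we keep the plan of measuring correlations on a small core set and then planning in a fitted model. Our core set consists of adaptive tests in place of single action--reward pairs. For reward-mixing MDPs, \cite{rmmdp} avoids Wasserstein distances through an induction adapted from \cite{chenmoitra}, at a cost that grows like $A^{\min(2M-1,H)}$. The bound for general latent MDPs in \cite{lmdp} also has $M$ in the exponent of $A$. A superpolynomial lower bound in $M$ holds for reward-mixing MDPs \cite{rmmdp}. It does not apply here, since an agent in a bandit can always repeat a test within an episode, while an agent in an MDP may be unable to. We know of no other proof of \eqref{eq:source}, and of no earlier fully polynomial bound for unrestricted LMABs.

\paragraph{Core tests and spanners}
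The term ``core test'' comes from predictive state representations \cite{psr}, and checking a basis on its one-step extensions goes back to Angluin \cite{angluin}. Maximizing volume is the usual construction of a barycentric spanner \cite{ak} and a standard tool in low-rank approximation \cite{maxvol}. Lemma~\ref{lem:core} is that argument. Spanning sets of histories are used in \cite{kkmz,liumoitra} to learn low-rank sequence distributions from conditional samples, which our learner does not have. Liu and Moitra \cite{liumoitra} prevent errors from compounding by projecting in relative entropy.

\paragraph{Moment problems}
A polynomial whose square has mean zero vanishes on the support of the measure. This classical observation is central to the flat extension theory of Curto and Fialkow \cite{flat}. Lemma~\ref{lem:transfer} uses it quantitatively, for adaptive tests. That lemma and Proposition~\ref{prop:values} are the parts of the proof that we believe to be new.

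\paragraph{From estimation to decisions}
Designing each experiment for the current online estimate is the principle of Foster, Kakade, Qian and Rakhlin \cite{dec}. Chen, Mei and Bai \cite{amdec} extend it to estimating a model under all policies. Our outer loop follows this pattern, and its likelihood-ratio analysis is standard \cite{zhang,dec}.

\section{Preliminaries}

\subsection{Problem Setup}

Let $\mA$ be a set of $A$ actions, let $\mZ\subset[-1,1]$ be a set of $Z$ reward values, and let $H\ge2$.

\begin{definition}[LMAB]
A \emph{context} $\mu$ assigns to each $a\in\mA$ a probability vector $\mu(a,\cdot)$ on $\mZ$. A \emph{model} $\theta$ is a distribution on finitely many contexts $\mu_m$, with weights $w_m$. An episode under $\theta$ begins with a hidden draw $\mu\sim\theta$. At each step $t\le H$ the agent picks $a_t$ and receives a fresh reward $r_t\sim\mu(a_t,\cdot)$.
\end{definition}

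Let $\Theta_M$ be the set of models with at most $M$ contexts. The learner knows $M$ and interacts with an unknown $\theta^*\in\Theta_M$. A policy $\pi$ maps histories to actions, and its value $V_\theta(\pi)$ is the expected sum of its $H$ rewards. It is \emph{$\epsilon$-optimal} for $\theta$ if its value is within $\epsilon$ of the maximum. As in \cite{lmab}, a planning oracle returns such a policy for a given model and accuracy.

\subsection{Tests}

A \emph{test of length $t$} is a $t$-step policy together with a score $\mZ^t\to[-1,1]$. We identify it with the function $f$ for which $f(\mu)$ is the expected score in context $\mu$. Let $\mF_t$ be the set of these functions. Then $\mF_0$ consists of the constants in $[-1,1]$, and $\mF_t\subseteq\mF_{t+1}$. Tests can be joined and split:
\begin{itemize}
\item[(T1)] If $f\in\mF_t$ and $g\in\mF_{t'}$, then $fg\in\mF_{t+t'}$. Run one test after the other and multiply the scores, which are independent given the context.
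\item[(T2)] If $f\in\mF_{t+t'}$, then $f=\sum_{\tau\in\mZ^t}p_\tau f_\tau$. Here $p_\tau(\mu)$ is the probability that the first $t$ rewards are $\tau$, and $f_\tau\in\mF_{t'}$ is the rest of the test after $\tau$. We have $p_\tau\ge0$ and $\sum_\tau p_\tau=1$. Moreover $\sum_\tau c_\tau p_\tau\in\mF_t$ for any scores $c_\tau\in[-1,1]$.
\end{itemize}

\paragraph{Additional notation.}
We write $\E_\theta[f]=\sum_m w_mf(\mu_m)$, and $\|f\|_\theta=\E_\theta[f^2]^{1/2}$ for the norm of $L^2(\theta)$. The squared Hellinger distance is $D(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Throughout,
\[
h=\lfloor H/2\rfloor-1,\qquad s=H-2h\in\{2,3\},\qquad n=M+2 .
\]

\section{Polynomial Sample Complexity of LMABs}\label{sec:main}

In Sections~\ref{sec:core}--\ref{sec:experiment} we fix a \emph{reference model} $\nu$, which may have many more than $M$ contexts. We design one experiment such that all models in $\Theta_M$ that resemble $\nu$ in this experiment have nearly the same values. Section~\ref{sec:result} finds a reference that the true model resembles. All proofs are in Appendix~\ref{app:proofs}.

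\subsection{Core Tests via Maximum Volume}\label{sec:core}

Let $d$ be the smaller of $M+1$ and the dimension of the span of $\mF_h$ in $L^2(\nu)$. Choose $b_1,\dots,b_d\in\mF_h$ to maximize the volume of the parallelepiped they span in $L^2(\nu)$. The maximum is positive. It is attained because there are finitely many $h$-step policies and the scores range over a compact cube. Put $b_{d+1}=\dots=b_n=1$, and call $b_1,\dots,b_n$ the \emph{core tests} of $\nu$.

To each $f\in\mF_h$ we attach an approximation
\[
\tilde f=\sum_{i=1}^n c_i(f)\,b_i .
\]
If $f\in\mF_0$, we take $\tilde f=f\cdot b_n=f$. Otherwise $c_1(f),\dots,c_d(f)$ are the coefficients of the orthogonal projection of $f$ onto the span of $b_1,\dots,b_d$ in $L^2(\nu)$, and the other coefficients are zero. The coefficients are computed from $\nu$, but $\tilde f$ is a function on all contexts.

\begin{lemma}\label{lem:core}
For $i\le d$, let $\sigma_i$ be the distance in $L^2(\nu)$ from $b_i$ to the span of $\{b_j: j\le d,\ j\ne i\}$. Every $f\in\mF_h$ satisfies $\max_{i\le n}|c_i(f)|\le1$ and $\|f-\tilde f\|_\nu\le\min_{i\le d}\sigma_i$.
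\end{lemma}

\subsection{From Core Tests to All Policies}

\begin{definition}[Matching]
A model $\theta$ \emph{$\delta$-matches} $\nu$ if
\[
\bigl|\E_\theta[g\,b_ib_j]-\E_\nu[g\,b_ib_j]\bigr|\le\delta
\qquad\text{for all } g\in\mF_s \text{ and } i,j\le n .
\]
\end{definition}

For $t\le h$, let $e_t(\mu)=\sup_{f\in\mF_t}|f(\mu)-\tilde f(\mu)|$ be the worst approximation error at the context $\mu$. The key lemma says that the approximations built for $\nu$ are accurate for any matching model in $\Theta_M$, even one that shares no context with $\nu$.

\begin{lemma}\label{lem:transfer}
If $\theta\in\Theta_M$ $\delta$-matches $\nu$, then $\E_\theta[e_h]\le 3hn\sqrt{MZ\delta}$.
\end{lemma}

We can now replace the last $h$ steps of any policy by core tests, and then the $h$ steps before them. What remains is a sum of $n^2$ terms of the form $g\,b_ib_j$, on which matching models agree.

\begin{proposition}\label{prop:values}
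Let $\delta\le n^{-2}$. If $\theta,\theta'\in\Theta_M$ both $\delta$-match $\nu$, then every policy $\pi$ satisfies
\[
|V_\theta(\pi)-V_{\theta'}(\pi)|\le 4n^2H^2\sqrt{MZ\delta}.
\]
\end{proposition}

\subsection{Checking a Match with One Experiment}\label{sec:experiment}

The \emph{experiment for $\nu$} takes one episode. Draw $I,J\in\{1,\dots,n\}$ independently and uniformly. Play $s$ independent uniform actions, then run the test $b_I$, and then run the test $b_J$. Under a model $\theta$, the outcome $X=(I,J,a_{1:H},r_{1:H})$ has law
\begin{equation}\label{eq:law}
P^\nu_\theta(X)=q^\nu(X)\sum_m w_m\prod_{t=1}^H\mu_m(a_t,r_t),
\end{equation}
where $q^\nu(X)\ge0$ accounts for the agent's choices and does not depend on $\theta$.

\begin{lemma}\label{lem:experiment}
If $D(P^\nu_\theta,P^\nu_\nu)\le\delta^2/(4n^2A^3)$, then $\theta$ $\delta$-matches $\nu$.
\end{lemma}

\subsection{Main Result}\label{sec:result}

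The learner takes its posterior mean as the reference. Given a budget of $N$ episodes, put $L=2N(M+HZ)$. Let $\mG\subset\Theta_M$ be the grid of models whose weights and reward probabilities are multiples of $1/L$. Such a model is specified by $M+MA(Z-1)\le MAZ$ numbers, so $|\mG|\le(L+1)^{MAZ}$.

\medskip\noindent\textbf{Step 1: Exploring.}
Start from the uniform prior on $\mG$. For $k=1,\dots,N$, let $\nu_k$ be the mixture of the models in $\mG$, weighted by their posterior probabilities given the first $k-1$ outcomes. Run the experiment for $\nu_k$ and record its outcome $X_k$. We abbreviate $P^{\nu_k}_\theta$ to $P^k_\theta$.

\medskip\noindent\textbf{Step 2: Fitting.}
Choose $\hat\theta\in\Theta_M$ to minimize
\[
\ell(\theta)=\sum_{k=1}^N D\bigl(P^k_\theta,P^k_{\nu_k}\bigr).
\]
A minimizer exists because $\ell$ is continuous on a compact set of parameters.

\medskip\noindent\textbf{Step 3: Planning.}
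Return an $(\epsilon/3)$-optimal policy $\hat\pi$ for $\hat\theta$.

\medskip
The total prediction error of the posterior mean grows only logarithmically in $N$.

\begin{lemma}\label{lem:online}
With probability at least $1-\eta$, we have $\ell(\theta^*)\le\beta:=\log(2|\mG|/\eta^2)$.
\end{lemma}

For large $N$, some $\nu_k$ is therefore matched by both $\theta^*$ and $\hat\theta$, and Proposition~\ref{prop:values} applies.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $H\ge2$, all $\epsilon,\eta\in(0,1)$ and every $\theta^*\in\Theta_M$. With probability at least $1-\eta$, Steps 1--3 return an $\epsilon$-optimal policy for $\theta^*$ when the number of episodes is
\[
N=\left\lceil C\,\frac{M^{13}H^8A^4Z^3}{\epsilon^4}\,\log\frac{MHAZ}{\epsilon\eta}\right\rceil .
\]
In particular, the sample complexity bound \eqref{eq:source} holds in both regimes, even with its second summands deleted.
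\end{theorem}

\begin{remark}[Comparison of the learners]\label{rem:compare}
The subspace estimation step of \cite{lmab} alone has a budget of order at least $M^4H^8A^4Z^6/\epsilon^4$. Our powers of $H$, $A$ and $1/\epsilon$ are the same, and a higher power of $M$ takes the place of the exponential term. Both theorems bound episodes only, and neither bounds running time. Our learner needs much more computation: it adapts after every episode and searches over $\mG$ and over policy trees, whereas that of \cite{lmab} explores in two batches and fits $\tilde O(M^2)$ parameters.
\end{remark}

\section{Conclusion and Future Work}

Running core tests in pairs gives a single short proof of the sample complexity theorem of \cite{lmab}, and shows that polynomially many episodes suffice for every LMAB with finitely many reward values. Two questions remain.

\paragraph{Optimal Rates}
We have not optimized the exponents. The rate $\epsilon^{-4}$ comes from the square root in Lemma~\ref{lem:transfer}. We do not know whether $\epsilon^{-2}$ is compatible with polynomial dependence on the other parameters.

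\paragraph{Computation}
It would be useful to know whether a polynomial bound can be achieved in polynomial time, given oracles for model fitting and planning.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:core}}

The case $f\in\mF_0$ is immediate. Otherwise fix $i\le d$. The parallelepiped has height $\sigma_i>0$ over the base spanned by the other $d-1$ vectors. Replacing $b_i$ by $f$ keeps the base, so by maximality it cannot increase the height. By Pythagoras' theorem, this says
\[
c_i(f)^2\sigma_i^2+\|f-\tilde f\|_\nu^2\le\sigma_i^2 ,
\]
which gives both claims. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Put $\gamma=n\sqrt\delta$. A product of two tests in $\mF_1$ lies in $\mF_2\subseteq\mF_s$ by (T1). Expanding the square and applying the matching condition to each of the $n^2$ terms gives
\begin{equation}\label{eq:square}
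\bigl|\,\|u\|_\theta^2-\|u\|_\nu^2\,\bigr|\le\gamma^2
\qquad\text{whenever } u=\sum_{i=1}^n g_ib_i \text{ with all } g_i\in\mF_1 .
\end{equation}

\paragraph{From $\theta$ to $\nu$.}
We first show that
\begin{equation}\label{eq:approx}
\|f-\tilde f\|_\nu\le\gamma\qquad\text{for all } f\in\mF_h .
\end{equation}
If $d\le M$, then $b_1,\dots,b_d$ span $\mF_h$ in $L^2(\nu)$ and the left side is zero. If $d=M+1$, then some nontrivial combination $u=\sum_{j\le d}\lambda_jb_j$ vanishes on all contexts of $\theta$, since there are at most $M$ of them. Scale it so that $\lambda_i=1=\max_j|\lambda_j|$ for some $i$. Then $\sigma_i\le\|u\|_\nu\le\gamma$ by \eqref{eq:square}, and Lemma~\ref{lem:core} gives \eqref{eq:approx}.

\paragraph{From $\nu$ to $\theta$.}
Let $t<h$ and $f\in\mF_{t+1}$. Split off the first step by (T2), so that $f=\sum_{z\in\mZ}p_zf_z$ with $f_z\in\mF_t$. On all contexts,
\begin{equation}\label{eq:step}
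f-\tilde f=\sum_z p_z(f_z-\tilde f_z)+u,
\qquad\text{where}\quad
u=\sum_{i=1}^n\Bigl(\sum_z\bigl(c_i(f_z)-c_i(f)\bigr)p_z\Bigr)b_i .
\end{equation}
Jensen's inequality gives $\bigl(\sum_zp_z(f_z-\tilde f_z)\bigr)^2\le\sum_z(f_z-\tilde f_z)^2$. Hence \eqref{eq:approx} and \eqref{eq:step} yield $\|u\|_\nu\le(1+\sqrt Z)\gamma$. By Lemma~\ref{lem:core} and (T2), the function $u/2$ has the form required in \eqref{eq:square}. So each context $\mu_m$ of $\theta$ satisfies
\[
w_m\,u(\mu_m)^2\le\|u\|_\theta^2\le(1+\sqrt Z)^2\gamma^2+4\gamma^2\le9Z\gamma^2 .
\]
Now evaluate \eqref{eq:step} at $\mu_m$. Its first sum is an average of numbers of absolute value at most $e_t(\mu_m)$. Taking the supremum over $f$, we obtain
\[
\sqrt{w_m}\,e_{t+1}(\mu_m)\le\sqrt{w_m}\,e_t(\mu_m)+3\sqrt Z\,\gamma .
\]
Since $e_0=0$, it follows that $\sqrt{w_m}\,e_h(\mu_m)\le3h\sqrt Z\,\gamma$. Multiply by $\sqrt{w_m}$, sum over $m$, and use $\sum_m\sqrt{w_m}\le\sqrt M$. \qed

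\subsection{Proof of Proposition~\ref{prop:values}}

Let $t\ge0$ and $f\in\mF_{t+h}$. By (T2), $f=\sum_\tau p_\tau f_\tau$ with $f_\tau\in\mF_h$. By Lemma~\ref{lem:core}, each $g_i=\sum_\tau c_i(f_\tau)p_\tau$ lies in $\mF_t$. On all contexts,
\begin{equation}\label{eq:fold}
\Bigl|f-\sum_i g_ib_i\Bigr|=\Bigl|\sum_\tau p_\tau(f_\tau-\tilde f_\tau)\Bigr|\le e_h .
\end{equation}

Now let $f\in\mF_H$ be the test that runs $\pi$ and scores the average reward, so that $V_\theta(\pi)=H\,\E_\theta[f]$. Apply \eqref{eq:fold} to $f$ with $t=s+h$, and then to each resulting $g_i$ with $t=s$. Since $|b_i|\le1$, we obtain tests $g_{ij}\in\mF_s$ with
\[
\Bigl|f-\sum_{i,j}g_{ij}\,b_ib_j\Bigr|\le(n+1)\,e_h .
\]
The means of each $g_{ij}b_ib_j$ under $\theta$ and $\theta'$ differ by at most $2\delta$. Applying Lemma~\ref{lem:transfer} to both models gives
\[
|\E_\theta[f]-\E_{\theta'}[f]|\le6(n+1)hn\sqrt{MZ\delta}+2n^2\delta\le4n^2H\sqrt{MZ\delta}.
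\]
The last step uses $6(n+1)\le8n$, $2h\le H-2$ and $\delta\le\sqrt\delta$. Multiplying by $H$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:experiment}}

Fix $g\in\mF_s$ and $i,j\le n$, and put $K=n^2A^s\le n^2A^3$. Let $E$ be the event that $(I,J)=(i,j)$ and each of the first $s$ actions is the one that the policy of $g$ prescribes after the preceding history. In every context, $E$ has probability $1/K$, and given $E$ the episode consists of independent runs of $g$, $b_i$ and $b_j$.

Let $\phi(X)$ be $K$ times the product of the three scores on $E$, and zero outside $E$. Under any model, the mean of $\phi$ equals the mean of $g\,b_ib_j$, and its second moment is at most $K$. Write $P=P^\nu_\theta$ and $Q=P^\nu_\nu$. By Cauchy--Schwarz,
\[
\bigl|\E_\theta[g\,b_ib_j]-\E_\nu[g\,b_ib_j]\bigr|
=\Bigl|\sum_X\phi\,(\sqrt P+\sqrt Q)(\sqrt P-\sqrt Q)\Bigr|
\le2\sqrt{K\,D(P,Q)},
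\]
which is at most $\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:online}}

Let $\Lambda_k(\theta)=\prod_{j\le k}P^j_\theta(X_j)$ be the likelihood, and let $S_k=\sum_{\theta\in\mG}\Lambda_k(\theta)$, so that $S_0=|\mG|$.

For a probability vector $p$ with $y\le L$ entries, the integers $\lceil(L-y)p_i\rceil$ sum to at most $L$. Hence some probability vector with entries in $\frac1L\mathbb Z$ is at least $(1-y/L)p$ entrywise. Round the weights and all reward distributions of $\theta^*$ in this way to get $\bar\theta\in\mG$. By \eqref{eq:law},
\[
P^k_{\bar\theta}\ge(1-M/L)(1-Z/L)^HP^k_{\theta^*}\ge\bigl(1-\tfrac1{2N}\bigr)P^k_{\theta^*}.
\]
Thus $S_k\ge\Lambda_k(\bar\theta)\ge\Lambda_k(\theta^*)/2>0$ almost surely for all $k\le N$, and the posteriors are well defined. Since \eqref{eq:law} is linear in the model, $P^k_{\nu_k}(X_k)=S_k/S_{k-1}$.

Put $D_k=D(P^k_{\theta^*},P^k_{\nu_k})$, which is determined by the first $k-1$ outcomes. By telescoping,
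\[
W:=\prod_{k=1}^N e^{D_k/2}\sqrt{\frac{P^k_{\nu_k}(X_k)}{P^k_{\theta^*}(X_k)}}
=e^{\ell(\theta^*)/2}\sqrt{\frac{S_N}{|\mG|\,\Lambda_N(\theta^*)}}
\ge\frac{e^{\ell(\theta^*)/2}}{\sqrt{2|\mG|}} .
\]
Given the past, the $k$th factor of $W$ has mean
\[
e^{D_k/2}\sum_X\sqrt{P^k_{\nu_k}(X)P^k_{\theta^*}(X)}=e^{D_k/2}(1-D_k/2)\le1 .
\]
So $W$ has mean at most $1$. By Markov's inequality, $W\le1/\eta$ with probability at least $1-\eta$, and then $\ell(\theta^*)\le\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Set $\delta=\epsilon^2/(144\,n^4H^4MZ)$, so that the bound in Proposition~\ref{prop:values} equals $\epsilon/3$. For $C\ge2$ and the stated $N$ we have, with absolute implied constants,
\[
\frac{8n^2A^3}{\delta^2}=O\Bigl(\frac{M^{12}H^8A^3Z^2}{\epsilon^4}\Bigr),
\qquad
\beta=O\Bigl(MAZ\,\log C\,\log\frac{MHAZ}{\epsilon\eta}\Bigr).
\]
Hence $2\beta/N\le\delta^2/(4n^2A^3)$ once $C$ is a large enough absolute constant.

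On the event of Lemma~\ref{lem:online}, $\ell(\hat\theta)\le\ell(\theta^*)\le\beta$. So some $k\le N$ satisfies
\[
D\bigl(P^k_{\hat\theta},P^k_{\nu_k}\bigr)+D\bigl(P^k_{\theta^*},P^k_{\nu_k}\bigr)\le2\beta/N .
\]
By Lemma~\ref{lem:experiment}, both $\hat\theta$ and $\theta^*$ $\delta$-match $\nu_k$. By Proposition~\ref{prop:values}, their values differ by at most $\epsilon/3$ for every policy. Therefore, for every $\pi$,
\[
V_{\theta^*}(\hat\pi)\ge V_{\hat\theta}(\hat\pi)-\epsilon/3\ge V_{\hat\theta}(\pi)-2\epsilon/3\ge V_{\theta^*}(\pi)-\epsilon .
\]

It remains to compare $N$ with \eqref{eq:source}. If $A=1$, no episodes are needed. Otherwise $\log(AZ/\eta)\ge\log2$, so $N\le\poly(H,M,Z,A,1/\epsilon)\log(AZ/\eta)$. This is the first summand in the first line of \eqref{eq:source}. Since $M$ weights that sum to one satisfy $M\le w_{\min}^{-1}$, it is also bounded by the first summand in the second line. \qed

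\end{document}
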